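# The Cost of Orienting Dynamic Causal Graphs: Polynomial, Exponential or Factorial in the Chaos Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial chaos models allow each edge weight of a linear causal model to depend on measured operating parameters. Such variation can reveal causal direction even under Gaussian noise. We ask how many samples this takes, as a function of the chaos order $N$, when every edge varies by a fixed amount. The answer is decided by the short cycles in the graph of admissible links. With no triangle and no four-cycle, the minimax sample size is polynomial in $N$. With a triangle but no four-cycle, it is $e^{\Theta(N)}$. With a four-cycle, it is $N^{4N}e^{O(N)}$. In particular, without prior structural knowledge, two, three and four variables lie in three different regimes. The factorial lower bound comes from Butterworth polynomials, and a quantitative form of Picard's theorem shows that triangles cannot produce it. At order $N=4$, we give two four-variable models with opposite arrows that require at least $1.7\times10^{17}$ samples to distinguish.

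## 1 Introduction

The strength of a causal link in a process plant changes with conditions such as fouling and catalyst age. Cao (2026) models this by a linear structural equation model (SEM) whose edge weights are polynomial chaos expansions (PCE) in measured parameters. The order of the expansion is a central design choice, so its statistical cost matters. Cao's sample bound is linear in the number of basis functions. Its proof regresses each variable on candidate parents that are exogenous to its noise, and thus presupposes a valid causal order. We determine the cost when that order must be learned.

Work on static models obtains direction from assumptions on the noise, such as non-Gaussianity (Shimizu et al., 2006) or equal variances (Peters & Bühlmann, 2014). Cao's identifiability theorem takes the first route. Gao et al. (2022) found the optimal sample complexity of Gaussian models with equal variances or a known order. These results do not measure the directional information carried by varying weights.

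Work on heterogeneous data uses that variation directly (Ghassami et al., 2018; Wang et al., 2018; Huang et al., 2020). The closest model is that of Zhou et al. (2022), who identify a Gaussian causal order by assuming that certain conditional variances are nonconstant in a covariate. Rathod et al. (2026) study sample complexity when the noise variances change. To our knowledge, earlier work does not determine how nearly constant the revealing variances can be when the weights vary, or give minimax rates for orientation in terms of the chaos order.

Our starting point is that the precision matrix detects sinks through its diagonal, an idea used by Ghoshal & Honorio (2018) and, for pairs of environments, by Ghoshal et al. (2019). Here a diagonal entry is a constant plus a weighted sum of squared outgoing weights. A sum of squares of nonconstant real polynomials is never constant, but it can imitate $\cos^2+\sin^2$ very accurately. Whether a whole causal model can sustain this imitation depends on its cycles.

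We make three contributions.

1. **A Trichotomy for All Graphs:** We classify the growth of the minimax sample size for every graph of admissible links. In the factorial regime we obtain the sharp asymptotic $\log m^*\sim4N\log N$.

2. **Dimension-Free Identifiability Margins:** We bound the distance between models with different causal graphs, independently of the number of variables and parameters. The bounds require no faithfulness, non-Gaussianity or equal variances.

3. **Explicit Hard Instances:** We construct stable, well-conditioned pairs of models for each regime.

Section 2 sets up the problem and the estimator. Section 3 states the results, Section 4 presents the hard instances, and Section 5 concludes. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Problem Formulation

Let $\xi$ be uniform on $\Xi=[-1,1]^d$, which is the Legendre case of polynomial chaos. We observe $m$ independent copies of $(X,\xi)$, where

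$$X_i=\sum_{j\ne i} b_{ij}(\xi)X_j+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The directed acyclic graph (DAG) $G$ contains $j\to i$ exactly when $b_{ij}\not\equiv0$. The learner knows an undirected graph $H$ that contains the skeleton of $G$. Such a *superstructure* (Perrier et al., 2008) might come from a flow diagram, and the complete graph represents no prior knowledge. We assume that $H$ has at least one edge. Cycles in $H$ need not be induced.

### 2.2 Polynomial Chaos Representation

Each weight is a real polynomial of total degree at most $N\ge1$:

$$b_{ij}=\sum_{|\alpha|\le N}\theta_{ij,\alpha}\Psi_\alpha,$$

where the $\Psi_\alpha$ are orthonormal Legendre polynomials. Put $B=(b_{ij})$ and $\sigma_i^2=\operatorname{Var}\epsilon_i$. The covariance $\Sigma(\xi)=\operatorname{Cov}(X\mid\xi)$ has inverse $K(\xi)$ given by

$$K_{ij}=\sum_lW_{li}W_{lj},\qquad W=\operatorname{diag}(\sigma_i^{-1})(I-B). \tag{2}$$

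Since $B$ is nilpotent, $\Sigma$ is a polynomial of degree at most $2N(n-1)$.

### 2.3 Covariance Matching

We estimate the covariance function by

$$\widehat\Sigma(\xi)=\sum_{|\alpha|\le2N(n-1)}\Psi_\alpha(\xi)\,\frac1m\sum_{t=1}^mX^{(t)}X^{(t)\top}\Psi_\alpha(\xi^{(t)}). \tag{3}$$

We return the DAG of any admissible model whose covariance function is at uniform distance less than $\Delta/2$ from $\widehat\Sigma$, where $\Delta$ is the margin in Theorem 1. In the polynomial regime, local averages replace (3). We do not claim that this search is computationally efficient.

## 3 Theoretical Analysis

### 3.1 Assumptions and Preliminaries

**Assumption 1** (Structure). *Equation (1) holds with weights of degree at most $N$ and a DAG whose skeleton lies in $H$.*

**Assumption 2** (Noise). *The variables $\xi,\epsilon_1,\dots,\epsilon_n$ are independent. Each $\epsilon_i$ is centered, has unknown variance in $[1/2,2]$, and satisfies $\mathbb Ee^{t\epsilon_i}\le e^{2t^2}$ for all real $t$.*

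**Assumption 3** (Stability). *$\|B(\xi)\|\le3/4$ for all $\xi\in\Xi$.*

**Assumption 4** (Every edge is dynamic). *$\operatorname{Var}b_{ij}(\xi)\ge\kappa^2$ for each edge $j\to i$, where $0<\kappa\le1$.*

Call this class $\mathcal M(H,N,\kappa)$. Let $m^*$ be the least sample size at which some estimator recovers $G$ with probability at least $3/4$ for every model in the class.

Matrix norms are operator norms unless indicated. The letters $c,C$ denote positive absolute constants that may change from line to line, and subscripts show any dependence. The assumptions imply

$$\tfrac17I\preceq\Sigma(\xi)\preceq32I. \tag{4}$$

Hence every population Gram matrix of the features $X_j\Psi_\alpha(\xi)$ has least eigenvalue at least $1/7$. The lower bounds below are therefore not caused by poor conditioning.

### 3.2 Identifiability Margins

Let $\Xi_\kappa=[-1+\kappa^2/(4d),\,1-\kappa^2/(4d)]^d$.

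**Theorem 1** (Separation). *Two models in $\mathcal M(H,N,\kappa)$ with different DAGs satisfy $\sup_\Xi\|\Sigma-\Sigma'\|\ge\Delta$, where one may take:*

- *(i) $\Delta=c\kappa^2$ if $H$ has no triangle and no four-cycle, even with the supremum restricted to $\Xi_\kappa$;*
- *(ii) $\Delta=(c\kappa)^{4N+2}$ if $H$ has no four-cycle;*
- *(iii) $\Delta=(c\kappa/N)^{2N}$ for every $H$.*

The DAG is thus identifiable within the class at every finite order. The three margins reflect what happens when the degree bound is removed.

**Corollary 1** (Infinite order). *Keep Assumptions 2 and 3, and allow nonconstant edge weights from a larger function class. For continuous weights, the DAG is identifiable throughout the class if and only if $H$ has no triangle and no four-cycle. For weights that extend to entire functions on $\mathbb C^d$, it is identifiable if and only if $H$ has no four-cycle.*

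### 3.3 Finite-Sample Guarantees and Lower Bounds

**Theorem 2** (Trichotomy). *There is an absolute $\kappa_0>0$ such that the following holds for all $\kappa\le\kappa_0$ and all $N,d\ge1$.*

*(i) If $H$ has no triangle and no four-cycle, then*
$$N/40\le m^*\le C_{n,d,\kappa}\,N^d\log(2N).$$

*(ii) If $H$ has a triangle but no four-cycle, then*
$$(c/\kappa)^{2N+2}\le m^*\le C_{n,d}\,(C/\kappa)^{8N+4}.$$

*(iii) If $H$ has a four-cycle, then*
$$\Big(\frac N{40\kappa}\Big)^{4N}\le m^*\le C_{n,d}\Big(\frac{CN}\kappa\Big)^{4N}.$$

Taking $H$ complete gives the following immediately.

**Corollary 2** (No prior knowledge). *Let $H$ be complete and $d=1$, and fix $n$ and $\kappa\le\kappa_0$. As $N\to\infty$,*

$$m^*=\begin{cases}N^{1+o(1)},&n=2,\\ e^{\Theta(N)},&n=3,\\ N^{4N}e^{O(N)},&n\ge4.\end{cases}$$

**Remark 1 (known order).** If a valid causal order is supplied, $Cn^2(4nN)^{3d}\kappa^{-2}$ samples suffice for every $H$. The superpolynomial cost is entirely due to orientation.

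**Remark 2 (qualitative assumptions do not help).** The lower bounds persist if every noise must be non-Gaussian. They also persist if, for almost every $\xi$, partial correlations may vanish only when d-separation requires it. In the triangle construction, all partial correlations among the three variables are even bounded away from zero, uniformly in $N$ and $\xi$.

## 4 Validation on Explicit Instances

The lower bounds come from three pairs of Gaussian models whose weights depend only on $\xi_1$. Unused vertices are isolated. The numbers in this section are calculated from formulas, with no simulation.

### 4.1 Setup

If two models have different DAGs and Kullback–Leibler divergence $\mathrm{KL}$ per sample, then

$$m^*\ge1/(2\,\mathrm{KL}). \tag{5}$$

Indeed, success probability $3/4$ under both models requires total variation at least $1/2$, and Pinsker's inequality bounds it by $\sqrt{m\,\mathrm{KL}/2}$ (Tsybakov, 2009).

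**Edges and four-cycles.** Let $M(\xi)$ be an $r\times r$ matrix with $M^\top M=(\frac12+\delta(\xi))I$. Compare

$$U\sim\mathcal N(0,I),\quad V=MU+\mathcal N(0,I/2)$$

with the reversed model

$$V\sim\mathcal N(0,I),\quad U=M^\top V+\mathcal N(0,I/2).$$

Expanding the two densities shows that the log-likelihood ratio is $\delta(\xi)(|V|^2-|U|^2)$. In the first model $\mathbb E[|V|^2\mid\xi]=r(1+\delta)$, so

$$\mathrm{KL}=r\,\mathbb E\,\delta(\xi)^2. \tag{6}$$

For $r=1$ the skeleton is an edge. A varying weight with nearly constant square must resemble a sign function, which polynomials approximate slowly.

For $r=2$ the skeleton is a four-cycle, and $M$ can nearly rotate. We use the polynomial of Butterworth (1930),

$$\beta(x)=\prod_{l=1}^N(1-x/z_l),\qquad z_l=e^{\mathrm i\pi(2l-1)/(2N)},$$

which satisfies $|\beta(x)|^2=1+x^{2N}$ for real $x$. Define real polynomials $p,q$ and the matrix $M$ by

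$$p+\mathrm iq=\frac{1+\mathrm i}2\,\beta(\lambda\xi_1),\qquad M=\begin{pmatrix}p&-q\\q&p\end{pmatrix}.$$

Then $\delta=(\lambda\xi_1)^{2N}/2$. By (5) and (6), distinguishing the two directions requires

$$m\ge(4N+1)\lambda^{-4N}. \tag{7}$$

**Triangles.** Put $\rho=\sqrt5/2$ and

$$a=\tfrac12\cos\vartheta,\qquad b=\tfrac12\sin\vartheta,\qquad h=\frac a{b+\rho}.$$

Consider

$$W=\begin{pmatrix}1&0&0\\-a&1&0\\-b&-h&1\end{pmatrix},\qquad W'=\begin{pmatrix}\rho&-h&-b/\rho\\0&1&-a/\rho\\0&0&1/\rho\end{pmatrix}. \tag{8}$$

These define opposite complete DAGs with noise variances $(1,1,1)$ and $(4/5,1,5/4)$. The identities $1+a^2+b^2=\rho^2$ and $a=h(b+\rho)$ give $W^\top W=W'^\top W'$ for every $\vartheta$. Taylor truncation therefore produces two exponentially close polynomial models. The weight $h$ has complex poles, which limit the speed of approximation. Theorem 1(ii) shows that no other triangle construction escapes this limit.

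### 4.2 An Instance of Order Four

Take $N=4$ and $x=\xi_1/10$ in the four-cycle construction. Then $p=(u-v)/2$ and $q=(u+v)/2$, where

$$u=1-(2+\sqrt2)x^2+x^4,\qquad v=\sqrt{4+2\sqrt2}\,(x-x^3),\qquad u^2+v^2=1+x^8.$$

The magnitude of every edge weight moves monotonically between about $0.354$ and $0.612$. Nevertheless, (7) gives

$$m\ge1.7\times10^{17}.$$

For scale, Cao (2026) uses order four with $10^4$ samples and reports a graph containing a four-cycle. Our bound concerns the worst case and does not imply that this particular dataset is hard.

## 5 Conclusion

When every edge varies polynomially, the causal graph is identifiable, but the amount of data required depends sharply on the admissible cycles. Triangles make orientation exponentially expensive in the chaos order, and four-cycles make it factorially expensive. A polynomial guarantee on such graphs needs an additional assumption, for example a known order or a quantitative restriction on the noise.

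We have not determined the polynomial exponent in Theorem 2(i) for $d\ge2$, or the best constant in the exponent in (ii). Our four-cycle instances also rely on path cancellation. Whether the factorial rate survives a uniform faithfulness margin remains open.

## A Appendix

### A.1 Classical Tools

Write $\operatorname{osc}f$ for the diameter of the range of $f$. We use two inequalities for a univariate polynomial $f$ of degree at most $D$ (Borwein & Erdélyi, 1995), and Landau's quantitative form of Picard's theorem (see Hempel, 1979).

**(T1) Growth.** If $R\ge1$ and $z\in\mathbb C$ has $|z|\le R$, then $|f(z)|\le(3R)^D\max_{[-1,1]}|f|$.

**(T2) Bernstein's inequality.** For real $|t|<R$, we have $|f'(t)|\le D(R^2-t^2)^{-1/2}\max_{[-R,R]}|f|$.

**(T3) Landau's theorem.** If $g$ is holomorphic on $|z-z_0|<r$, omits $0$ and $1$, and has $|g(z_0)|\le A$, then $|g'(z_0)|\le C_A/r$.

We also need two elementary facts.

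**(T4) Products.** Polynomials $f,g$ of degree at most $N$ on $\Xi$ satisfy $\|f\|_\infty\|g\|_\infty\le36^N\|fg\|_\infty$.

To see this, restrict to a segment joining maximizers of $|f|$ and $|g|$, parametrized by $[-1,1]$. The Mahler measure $\mathsf M(a\prod(t-z_l))=|a|\prod\max(1,|z_l|)$ is multiplicative. In degree at most $D$, the factorization, Jensen's formula and (T1) give $2^{-D}\|f\|_\infty\le\mathsf M(f)\le3^D\|f\|_\infty$. Apply the first inequality to $f$ and $g$, and the second to $fg$.

**(T5) Connectedness.** If $f$ is real and continuous on a connected set, and $f^2$ is everywhere within $\varepsilon$ of $\{0,s\}$, then $\operatorname{osc}f\le6\sqrt\varepsilon$.

Indeed, the range of $f$ is an interval covered by three intervals of length $2\sqrt\varepsilon$.

### A.2 Reduction to a Disputed Sink

Take $\Omega=\Xi_\kappa$ for Theorem 1(i), and $\Omega=\Xi$ otherwise. Every edge weight has oscillation at least $2\kappa$ on $\Xi$. It also has oscillation at least $\kappa$ on $\Xi_\kappa$. Otherwise, since $\Pr(\xi\notin\Xi_\kappa)\le\kappa^2/4$, its variance would be at most $\kappa^2/4+(3/2)^2\kappa^2/4<\kappa^2$.

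Call two models *$\eta$-close* if

$$e^{-\eta}\Sigma\preceq\Sigma'\preceq e^\eta\Sigma\quad\text{on }\Omega.$$

By (4), covariance distance at most $\Delta$ implies $7\Delta$-closeness. It therefore suffices to bound $\eta$ from below when $G\ne G'$. We may assume $\eta\le c\kappa$. Corresponding principal submatrices of $\Sigma$ and $\Sigma'$, and their inverses, then differ by $O(\eta)$ in norm. All $O(\cdot)$ bounds below are uniform on $\Omega$ with absolute constants.

Suppose that $k$ is a sink in both DAGs. By (2), $b_{kj}=-K_{kj}/K_{kk}$, so $b_{kj}-b'_{kj}=O(\eta)$. The oscillation bound forces $k$ to have the same parents in both DAGs. Deleting $k$ preserves the assumptions, preserves $\eta$-closeness with the same $\eta$, and leaves different DAGs. Repeating this, we may assume that there is no common sink.

Fix a sink $k$ of $G$. Let $\mathcal C\ne\emptyset$ be its set of children in $G'$, and put $v=(W'_{ik})_{i\in\mathcal C}$. Since $K_{kk}=\sigma_k^{-2}$ and $K'_{kk}=\sigma_k'^{-2}+|v|^2$,

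$$|v(\xi)|^2=s+O(\eta)\quad\text{for a constant }s\text{ with }|s|\le2. \tag{9}$$

Let $S=(\Sigma_{-k,-k})^{-1}$ and $S'=(\Sigma'_{-k,-k})^{-1}$. Deleting the sink in the first model and taking a Schur complement in the second gives

$$S_{ij}=\sum_{l\ne k}W_{li}W_{lj},\qquad S'_{ij}=K'_{ij}-\frac{K'_{ki}K'_{kj}}{K'_{kk}},\qquad\|S-S'\|=O(\eta). \tag{10}$$

### A.3 Proof of the Constant and Factorial Margins (Theorem 1(i) and (iii))

**Part (i).** Distinct $i,j\in\mathcal C$ are nonadjacent in $H$, and $k$ is their only common neighbor. Thus $S_{ij}=0$, $K'_{ij}=0$ and $K'_{ki}=v_i/\sigma_i'$. It follows that

$$S'_{ij}=-\frac{v_iv_j}{\sigma_i'\sigma_j'K'_{kk}}.$$

Fix $i\in\mathcal C$. Bounding row $i$ of $S-S'$ gives $|v_i|\,|v_{-i}|=O(\eta)$. At each point, one of $v_i^2$ and $|v_{-i}|^2$ is therefore $O(\eta)$. By (9), $v_i^2$ is within $O(\eta)$ of $\{0,s\}$. Now (T5) gives $\kappa/\sqrt2\le\operatorname{osc}v_i\le C\sqrt\eta$, so $\eta\ge c\kappa^2$.

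**Part (iii).** Fix $i\in\mathcal C$. Restrict to a segment in $\Xi$, parametrized by $t\in[-1,1]$, on which $|v_i(1)-v_i(-1)|\ge\kappa$. Put $R=5N/\kappa$.

Suppose that $\eta\le c(3R)^{-2N}$. Applying (T1) to $|v|^2-s$ gives $v_i^2\le3$ on $[-R,R]$. By (T2), $|v_i'|\le2N/R$ on $[-1,1]$. Hence $|v_i(1)-v_i(-1)|\le4\kappa/5$, a contradiction. Thus $\eta\ge(c\kappa/N)^{2N}$. ∎

### A.4 Proof of the Exponential Margin (Theorem 1(ii))

We first treat one triangle. The key step forms a function omitting $0$ and $1$ from three nonvanishing linear forms. This is the classical unit-equation device associated with Siegel.

**Lemma 1.** *Let $a,b,h$ be real polynomials of degree at most $N$, bounded in absolute value by $3/2$ on $\Xi$, with $\operatorname{osc}a\ge\kappa$ and $\operatorname{osc}b\ge\kappa$. Put*

$$F=1+a^2+b^2,\qquad L=1+h^2+(b+ah)^2,\qquad y=ab+h(1+a^2).$$

*If $\operatorname{osc}F\le\varepsilon$, and either $\|y\|_\infty\le\varepsilon$ or $\operatorname{osc}L\le\varepsilon$, then $\varepsilon\ge(c\kappa)^{4N+2}$.*

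*Proof.* Let $R=C_1/\kappa$ with $C_1$ a large absolute constant. Suppose that $\varepsilon\le\kappa^2(3R)^{-4N}/20$.

We have $\max_\Xi F\ge1+\kappa^2/4$. Writing $b=(b+ah)-ah$ gives $b^2\le(1+a^2)(L-1)$, so $\max_\Xi L\ge1+\kappa^2/13$.

Restrict to a segment, parametrized by $[-1,1]$, on which $\operatorname{osc}a\ge\kappa$. Extend the polynomials to the complex disc $\mathbb D_R=\{|z|<R\}$. Applying (T1) to $F-\max_\Xi F$ shows that $\operatorname{Re}F>1$ there. In each case below we show that $\operatorname{osc}_{[-1,1]}a\le C/R$, with $C$ independent of $C_1$. This is a contradiction for large $C_1$.

**Case 1: $\|y\|_\infty\le\varepsilon$.** By (T1), $|y|\le1/20$ on $\mathbb D_R$. The identity

$$(1+a^2)L=F+y^2$$

shows that $a$ omits $\pm\mathrm i$. Apply (T3) to $(1+\mathrm ia)/2$ on discs of radius $R-1$ centered in $[-1,1]$. This gives $|a'|\le C/R$ on that interval.

**Case 2: $\operatorname{osc}L\le\varepsilon$.** Since $\deg L\le4N$, (T1) gives $\operatorname{Re}L>1$ on $\mathbb D_R$. Using principal square roots, define

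$$w_1=\frac{(1,-a,-b)}{\sqrt F},\qquad w_3=\frac{(b+ah,\,h,\,1)}{\sqrt L}.$$

These vectors are orthonormal for the complex bilinear dot product. The matrix $Q$ with rows $w_1$, $w_3\times w_1$, $w_3$ is thus a holomorphic map into $SO(3,\mathbb C)$.

The quaternion parametrization of rotations is a holomorphic double covering of $SO(3,\mathbb C)$ by $\{q\in\mathbb C^4:\sum q_l^2=1\}$. The entries of $Q$ are quadratic in $q$, real rotations have real preimages, and

$$Q_{11}=q_0^2+q_1^2-q_2^2-q_3^2,\qquad Q_{33}=q_0^2-q_1^2-q_2^2+q_3^2.$$

The disc is simply connected, so $Q$ has a holomorphic lift $q$. It satisfies

$$\begin{aligned}
2(q_0^2+q_1^2)&=1+Q_{11},&2(q_2^2+q_3^2)&=1-Q_{11},\\
2(q_0^2+q_3^2)&=1+Q_{33},&2(q_2^2+q_1^2)&=1-Q_{33},\\
2(q_0^2-q_2^2)&=Q_{11}+Q_{33}.
\end{aligned} \tag{11}$$

Both $Q_{11}=F^{-1/2}$ and $Q_{33}=L^{-1/2}$ have positive real part and differ from $1$. Hence none of the five quantities in (11) vanishes. Put $\omega=q_0-q_2$. For $l\in\{1,3\}$, the functions

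$$g_l=\frac{q_0+\mathrm iq_l}{\omega},\qquad g_l-1=\frac{q_2+\mathrm iq_l}{\omega}$$

are holomorphic and have no zeros on $\mathbb D_R$.

On $[-1,1]$, the vector $q$ is real and $Q_{11},Q_{33}\in[c,1]$. By (11), $c\le|\omega|\le\sqrt2$ and $1/2\le|g_l|\le C$. Thus (T3) gives $\operatorname{osc}g_l\le C/R$ on this interval.

There, $\omega$ has constant sign, $\operatorname{osc}Q_{11}\le\varepsilon\le1/R$, and

$$|\omega|=\frac{\sqrt{(1+Q_{11})/2}}{|g_1|}.$$

So $\operatorname{osc}\omega\le C/R$. The relations $q_0+\mathrm iq_l=g_l\omega$ and $q_2=q_0-\omega$ give the same bound for every coordinate of $q$. It follows for the entries of $Q$, and finally for $a=-Q_{12}/Q_{11}$. ∎

Now let $H$ have no four-cycle, and suppose that $\eta\le(c_1\kappa)^{4N+2}$ for a sufficiently small absolute $c_1$. Continuing from A.2, we locate a triangle that contradicts Lemma 1.

**Step 1: Colliders are preserved.** We claim:

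> $(\ast)$ If two vertices that are nonadjacent in $H$ are parents of $l$ in one DAG, then both are parents of $l$ in the other.

Call the vertices $i,j$. Their only common neighbor is $l$, so $K_{ij}=W_{li}W_{lj}$ and $K'_{ij}=W'_{li}W'_{lj}$. By (T4), one of these has supremum norm at least $36^{-N}\kappa^2/2$. Their difference is $O(\eta)$, so the other cannot vanish identically.

**Step 2: The disputed sink lies in a triangle.** Call $i\in\mathcal C$ *terminal* if it has no $G'$-child in $\mathcal C$. For such $i$ we have $K'_{ki}=v_i/\sigma_i'$. Hence $K_{ki}\not\equiv0$, and $i$ is a $G$-parent of $k$. It is not a $G'$-parent of $k$, so $(\ast)$ implies that any two terminal vertices are adjacent in $H$.

Every component of the induced graph $H[\mathcal C]$ contains a terminal vertex, so $H[\mathcal C]$ is connected. It has maximum degree at most one, because $H$ has no four-cycle. Hence $|\mathcal C|\le2$. The case $|\mathcal C|=1$ is excluded by (9) and (T5).

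Relabel so that $k=1$ and $\mathcal C=\{2,3\}$, with $3$ terminal. Then $T=\{1,2,3\}$ is a triangle of $H$. No vertex outside $T$ is adjacent to two vertices of $T$, since that would create a four-cycle.

**Step 3: No edge of $G'$ enters $T$.** Let $x\notin T$. If $x$ were a $G'$-parent of $2$ or $3$, then $(\ast)$ applied to $x$ and $1$ would give $1$ a child in $G$. This is impossible.

If $x$ were a $G$-parent of $1$, then $(\ast)$ applied to $x$ and $3$ would make $3$ a $G'$-parent of $1$. Thus all $G$-parents of $1$ lie in $T$, and $K_{1x}=0$. Since $K'_{1x}=W'_{11}W'_{1x}$ is then $O(\eta)$, the vertex $x$ is not a $G'$-parent of $1$ either.

In the primed model, the variables $Y_l=X_l/\sigma_l'$ therefore satisfy

$$Y_1=e_1,\qquad Y_2=aY_1+e_2,\qquad Y_3=bY_1+hY_2+e_3,$$

with independent noises of unit variance. The polynomials $a,b,h$ satisfy the size and oscillation conditions of Lemma 1. Since $K'_{11}=F/\sigma_1'^2$ and $K_{11}$ is constant, $\operatorname{osc}F=O(\eta)$.

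**Step 4: Both remaining configurations are impossible.** Suppose first that $2$ and $3$ are nonadjacent in $G$. Their only common neighbor in $H$ is $1$, so (10) gives

$$S_{23}=0,\qquad\sigma_2'\sigma_3'S'_{23}=-h-\frac{b(a-bh)}F=-\frac yF.$$

Thus $y=O(\eta)$, contradicting Lemma 1.

Otherwise $G$ contains $i\to j$ with $\{i,j\}=\{2,3\}$. Any $G$-parent of $j$ outside $T$ would also be a $G'$-parent by $(\ast)$, contrary to Step 3. So $i$ is the only $G$-parent of $j$. The $G$-parents of $1$ lie in $T$, and consequently

$$\det\Sigma_{TT}=\Sigma_{ii}\,\sigma_j^2\sigma_1^2,\qquad\det\Sigma'_{TT}=(\sigma_1'\sigma_2'\sigma_3')^2.$$

Closeness gives $\operatorname{osc}\Sigma'_{ii}=O(\eta)$. If $i=2$, then $\Sigma'_{22}=\sigma_2'^2(1+a^2)$, and (T5) contradicts $\operatorname{osc}a\ge\kappa$. If $i=3$, then $\Sigma'_{33}=\sigma_3'^2L$, contradicting Lemma 1. ∎

### A.5 Proof of the Upper Bounds (Theorem 2)

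By Theorem 1, covariance matching succeeds whenever the uniform estimation error is less than $\Delta/2$.

**Parts (ii) and (iii).** The sum (3) has at most $(4nN)^d$ terms, each with $\|\Psi_\alpha\|_\infty^2\le(4nN)^d$. Since $\mathbb E[|X|^4\mid\xi]\le Cn^2$, each estimated matrix coefficient is unbiased with mean squared Frobenius error at most $Cn^2/m$. Cauchy–Schwarz gives

$$\mathbb E\sup_\Xi\|\widehat\Sigma-\Sigma\|^2\le Cn^2(4nN)^{3d}/m.$$

By Markov's inequality, it suffices to take

$$m\ge Cn^2(4nN)^{3d}\Delta^{-2}. \tag{12}$$

Insert the margins from Theorem 1 and use $N^{3d}\le C_d2^N$.

**Part (i).** Apply (T2) coordinatewise to $u^\top Bw$ for unit vectors $u,w$. This shows that $B$, and hence $\Sigma$, is $C_{d,\kappa}N$-Lipschitz on $\Xi_\kappa$. Partition $\Xi_\kappa$ into $J\le C_{d,\kappa}N^d$ congruent cubes on which $\Sigma$ varies by at most $\Delta/8$. Each cube has probability at least $3/(4J)$. Estimate $\Sigma$ on each cube by averaging $XX^\top$ over the samples in it.

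Take $m\ge C_{n,\kappa}J\log(2J)$. By Chernoff's bound, every cube receives at least $m/(4J)$ samples with probability at least $7/8$. Conditional on the parameter values, the products $X_iX_j$ are independent across samples and have uniformly bounded sub-exponential norms. Bernstein's concentration inequality (Vershynin, 2018, Theorem 2.8.1) and a union bound put all averages within $\Delta/8$ of their conditional means, with conditional probability at least $7/8$. The uniform error on $\Xi_\kappa$ is then at most $\Delta/4$. ∎

### A.6 Proof of the Lower Bounds (Theorem 2)

We verify that the pairs in Section 4 belong to the class, and apply (5).

**Part (i).** Let $\ell$ be the largest odd integer with $2\ell-1\le N$, so $\ell\ge N/4$. With $T_\ell$ the Chebyshev polynomial, put

$$\phi(t)=\Big(\frac{T_\ell(t)}t\Big)^2,\qquad f_\ell(t)=\frac{\int_0^t\phi}{\int_0^1\phi}.$$

The polynomial $f_\ell$ is odd, has degree $2\ell-1$, and satisfies $|f_\ell|\le1$ on $[-1,1]$. Since $T_\ell(t)=\pm\sin(\ell\arcsin t)$, we have $\phi\le t^{-2}$ on $(0,1]$ and $\phi\ge4\ell^2/\pi^2$ on $[0,1/\ell]$. Hence

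$$0\le1-f_\ell(t)\le\min\{1,\pi^2/(4\ell t)\},\qquad0<t\le1.$$

Take $M=f_\ell(\xi_1)/\sqrt2$, so that $|M|<3/4$. Its variance is positive for each $\ell$ and tends to $1/2$, so it is at least $\kappa_0^2$ for a small absolute $\kappa_0$. By (6),

$$\mathrm{KL}\le\int_0^1(1-f_\ell)^2\le\frac{\pi^2}{2\ell}\le\frac{20}N.$$

**Part (ii).** At $\vartheta=\pi/4$, the functions $a,b,h$ in (8) have nonzero derivatives

$$-b,\qquad a,\qquad-\frac{a^2+b^2+\rho b}{(b+\rho)^2}.$$

Both weight matrices have norm below $0.6$ at that point. The three functions are holomorphic and bounded on a fixed disc about it.

Replace them in (8) by their degree-$N$ Taylor polynomials, and put $\vartheta=\pi/4+\lambda\xi_1$. For $\lambda$ below an absolute constant, Cauchy's estimates bound the errors by $(C\lambda)^{N+1}$, and the errors in their $\vartheta$-derivatives by $C\lambda$, uniformly in $N$.

Every edge weight therefore has $\xi_1$-derivative at least $c\lambda$ in magnitude. A polynomial with $|f'|\ge\tau$ on $[-1,1]$ has variance at least $\tau^2/3$. Taking $\lambda=C_2\kappa$, with $C_2$ large and then $\kappa_0$ small, puts both models in the class.

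Their precision matrices differ by at most $(C\kappa)^{N+1}$. For centered Gaussians satisfying (4), the divergence is at most $C\|K-K'\|_F^2$. Thus $\mathrm{KL}\le(C\kappa)^{2N+2}$.

**Part (iii).** Take $\lambda=40\kappa/N$ and $\kappa\le1/640$. Then $x=\lambda\xi_1$ satisfies $|x|\le1/(16N)$, and $\|M\|^2=(1+x^{2N})/2<9/16$.

Write $\beta=|\beta|e^{\mathrm i\varphi}$ with $\varphi(0)=0$, and $\beta'/\beta=\chi+\mathrm i\varphi'$. Then

$$|\chi|=\frac{N|x|^{2N-1}}{1+x^{2N}}\le\frac N{16},\qquad\varphi'=\sum_l\frac{\operatorname{Im}z_l}{|x-z_l|^2}\in[N/4,\,4N].$$

The second estimate uses $|x-z_l|\in[1/2,3/2]$ and $\sum_l\operatorname{Im}z_l=1/\sin(\pi/2N)\in[2N/\pi,N]$.

It follows that $|\varphi|\le1/4$, so $p$ and $q$ lie between $|\beta|/(2\sqrt2)$ and $|\beta|/\sqrt2$. Their $x$-derivatives are $\chi p-\varphi'q$ and $\chi q+\varphi'p$. Both have magnitude at least $N/(16\sqrt2)$. Every edge therefore has variance at least

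$$\frac13\Big(\frac{40\kappa}{16\sqrt2}\Big)^2>\kappa^2.$$

Both models belong to the class, and (7) completes the proof. ∎

### A.7 Proofs of Corollary 1 and the Remarks

**Corollary 1.** Two models with the same law are $0$-close, and their finitely many nonconstant weights satisfy Assumption 4 for some $\kappa>0$. The proof of Theorem 1(i) uses only continuity of the weights.

For entire weights, run A.4 with $\eta=\varepsilon=0$. The identity theorem replaces (T1). The fact that a product of nonzero real-analytic functions is nonzero replaces (T4).

For the converses, use the untruncated triangle (8) with $\vartheta=\pi/4+\xi_1/10$, and the four-cycle with $p+\mathrm iq=e^{\mathrm i\xi_1}/\sqrt2$. The first has continuous weights and the second has entire weights. In each pair the two laws coincide. ∎

**Remark 1.** Two DAGs with a common causal order have a common sink at every stage of A.2. They therefore cannot be different and $c\kappa$-close. Apply (12) with $\Delta=c\kappa$. ∎

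**Remark 2.** For fixed $m<1/(2\,\mathrm{KL})$, the two sample laws have total variation strictly below $1/2$. This inequality survives sufficiently small perturbations.

First add small generic constants to the existing edge weights. This preserves their variances and the stability bound. A partial correlation not forced to vanish by d-separation corresponds to a covariance minor that is a nonzero polynomial in the weights. After the perturbation that minor is nonzero at $\xi=0$, and hence for almost every $\xi$. Then replace each Gaussian noise by an equal mixture of two centered Gaussians with slightly different variances and the original average variance.

Finally, in (8) at $\vartheta=\pi/4$, all off-diagonal entries of $\Sigma$ and $K$ are nonzero. The estimates in A.6 keep them bounded away from zero, uniformly in $N$ and $\xi$, when $\kappa_0$ is small. ∎
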